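\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A Short Proof of the Capacity of Private Linear Computation
  for MDS-PIR Capacity-Achieving Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In private linear computation (PLC), a user retrieves one of $\mu$ linear combinations of independent, uniformly
  distributed messages from noncolluding databases, none of which may learn the choice. Obead, Lin, Rosnes, and Kliewer
  determined the PLC capacity when the storage code is a linear code whose coordinates can be covered evenly by
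  information sets, a class that contains the maximum distance separable (MDS) codes. We give a short, self-contained
  proof of their theorem, for every such code, every finite field, and every rank $r\geq 1$ of the coefficient matrix.
  In our scheme, each query is a uniformly distributed invertible matrix, and recovery follows from one anticommutation
  identity. No redundant symbols have to be identified or removed, and the message length does not depend on $\mu$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Private information retrieval (PIR) allows a user to download a message without telling any single database which one is
wanted \cite{CKGS98}. For noncolluding databases, the best possible download rate is known for replicated storage
\cite{SJ17} and for storage with a maximum distance separable (MDS) code \cite{BU18}. The latter rate is also attained by
a larger class of linear codes, called MDS-PIR capacity-achieving codes \cite{KLRG19}.

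In private linear computation (PLC) \cite{SJ19,MM17}, the user wants one of $\mu$ linear combinations of the messages.
Sun and Jafar \cite{SJ19} showed that, with replication, this costs no more than PIR. A scheme for MDS codes was given in
\cite{OK18}. Obead, Lin, Rosnes, and Kliewer \cite{OLRK18} then found the PLC capacity of every MDS-PIR
capacity-achieving code: it is the PIR capacity for $r$ messages, where $r$ is the rank of the $\mu$ combinations.

The difficult half of this theorem is achievability. The proof in \cite{OLRK18} and in its extended version
\cite{OLRK20} follows the plan of \cite{SJ19}. One treats all $\mu$ combinations as messages and builds a PIR scheme for
them in $\mu$ rounds, with carefully coordinated symbol indices. One then attaches signs that depend on the request and
must not reveal it. Finally, one needs a redundancy lemma, which says that enough of the requested symbols are determined
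by the others and can be dropped. For the proof of this lemma, \cite{OLRK18} refers to an extension of the argument in
\cite{SJ19}. A different sign assignment, designed for retrieving several combinations from replicated storage, is also
followed by a redundancy argument \cite{GWJSJC23}. We know of no earlier proof of the general theorem that avoids these
steps.

In this work, we give such a proof. The databases operate on a basis of $r$ combinations, using one fixed answering rule
that already has the optimal download cost. The request enters only through a triangular change of coordinates on the
stored rows, which is hidden by a random invertible matrix. Privacy is then immediate, recovery takes one identity and no
induction over rounds, and the rate is a binomial sum.

Several ingredients are borrowed. Our answers are signed sums with the index pattern of \cite{SJ19}. The block
multiplicities and the cancellation of interference through information sets come from coded PIR
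\cite{BU18,KLRG19,TGE18}, and random invertible matrices were used for PIR in \cite{SJ18}. The identity in
Lemma~\ref{lem:identity} is the classical relation between wedge product and contraction, in the matrix form of Jordan
and Wigner \cite{JW28}. Exterior algebra has also been used to construct regenerating codes \cite{DLW20}. Our
contribution is to place the contraction by the requested coefficient vector inside the query. The converse is the known
recursion of \cite{SJ17,BU18,LKRG18,OLRK18}, arranged so that Shearer's lemma is not needed. None of the cited results is
used in our proofs.

\section{Definitions and Problem Statement}
\label{sec:definitions}

\subsection{Notation}

We write $[a:b]=\{a,a+1,\ldots,b\}$. Vectors are columns over an arbitrary finite field $\F$, and the entropy
$\HH(\cdot)$ is measured in $q$-ary units. Let $\mat{G}=(\vect{g}_1,\ldots,\vect{g}_n)$ be a $k\times n$ generator
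matrix of an $[n,k]$ code. A set $\set{I}\subseteq[1:n]$ is an \emph{information set} if the vectors $\vect{g}_j$,
$j\in\set{I}$, form a basis of $\F^k$. In that case, any matrix $\mat{B}$ with $k$ columns is determined by the vectors
$\mat{B}\vect{g}_j$, $j\in\set{I}$.

\subsection{System Model}

The model is that of \cite{OLRK18}. The messages $\mat{W}^{(1)},\ldots,\mat{W}^{(f)}$ are independent and uniformly
distributed $\beta\times k$ matrices over $\F$, so each has $L=\beta k$ symbols. They are encoded row by row, and
database $j\in[1:n]$ holds
\[
  C_j=\bigl(\mat{W}^{(1)}\vect{g}_j,\ldots,\mat{W}^{(f)}\vect{g}_j\bigr).
\]

\subsection{Private Linear Computation}

A public $\mu\times f$ matrix $\mat{V}=(V_{v,m})$ of rank $r\geq 1$ defines the candidate functions
\[
  \mat{X}^{(v)}=\sum_{m=1}^{f}V_{v,m}\mat{W}^{(m)},\qquad v\in[1:\mu].
\]
Database $j$ can compute every $\mat{X}^{(v)}\vect{g}_j$ from $C_j$. We number the candidates so that the first $r$ rows
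of $\mat{V}$ are linearly independent. Then $\mat{X}^{(1)},\ldots,\mat{X}^{(r)}$ are independent and uniform, because a
surjective linear map preserves the uniform distribution.

\begin{definition}
  In a \emph{PLC protocol}, a user who wants $\mat{X}^{(v)}$ draws queries $Q^{(v)}=(Q^{(v)}_1,\ldots,Q^{(v)}_n)$
  independently of the messages and receives answers $A^{(v)}=(A^{(v)}_1,\ldots,A^{(v)}_n)$, where $A^{(v)}_j$ is a
  function of $Q^{(v)}_j$ and $C_j$. There are two requirements.
  \begin{itemize}
  \item \emph{Privacy:} for each $j$, the distribution of
    $(Q^{(v)}_j,A^{(v)}_j,\mat{X}^{(1)},\ldots,\mat{X}^{(\mu)})$ is the same for all $v$.
  \item \emph{Recovery:} $\HH(\mat{X}^{(v)}\mid Q^{(v)},A^{(v)})=0$ for all $v$.
  \end{itemize}
\end{definition}

\begin{definition}
  The \emph{rate} of a protocol is $L/D$, where $D$ is the total number of downloaded symbols. The \emph{PLC capacity}
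  $\mathsf{C}_{\mathrm{PLC}}$ is the supremum of the rates over all $\beta$ and all protocols.
\end{definition}

Our converse uses only $D\geq\sum_j\HH(A^{(v)}_j\mid Q^{(v)}_j)$. The result is therefore the same if $D$ is averaged
over the queries, or is taken to be $\sum_j\HH(A^{(v)}_j)$.

\subsection{MDS-PIR Capacity-Achieving Codes}

\begin{definition}[\cite{KLRG19}]
  \label{def:code}
  An $[n,k]$ code is \emph{MDS-PIR capacity-achieving} if, for some positive integers $\kappa,\nu$ with
  $\kappa/\nu=k/n$, there is a binary $\nu\times n$ matrix in which every column has weight $\kappa$ and the support of
  every row contains an information set.
\end{definition}

Denote the row supports by $\set{I}_1,\ldots,\set{I}_\nu$. Each has size at least $k$, and their sizes add up to
$n\kappa=k\nu$. Hence \emph{$\set{I}_1,\ldots,\set{I}_\nu$ are information sets, and every coordinate lies in exactly
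  $\kappa$ of them}. We use nothing else about the code.

\section{PLC Capacity for MDS-PIR Capacity-Achieving Codes}
\label{sec:capacity}

We prove the following result. The capacity formula is \cite[Thm.~2]{OLRK18}.

\begin{theorem}
  \label{thm:main}
  Let $f$ messages be stored on $n$ noncolluding databases with an $[n,k]$ MDS-PIR capacity-achieving code over $\F$,
  and let $\mat{V}$ have rank $r\geq1$. Then
  \begin{equation}
    \label{eq:capacity}
    \mathsf{C}_{\mathrm{PLC}}=\Biggl[\,\sum_{t=0}^{r-1}\Bigl(\frac{k}{n}\Bigr)^{t}\Biggr]^{-1},
  \end{equation}
  which for $k<n$ equals $(1-k/n)\bigl[1-(k/n)^r\bigr]^{-1}$. The capacity is attained with $\beta=\nu^{r+1}$, where
  $\nu$ is as in Definition~\ref{def:code}.
\end{theorem}

Section~\ref{sec:scheme} proves achievability and Section~\ref{sec:converse} proves the converse.

For comparison, the scheme of \cite{OLRK18} uses $\beta=\nu^{\mu}$, and there can be as many as $\mu=(q^r-1)/(q-1)$
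pairwise nonproportional candidates. For $\nu>1$, our messages are shorter when $\mu>r+1$, and longer by a factor of
$\nu$ when $\mu=r$. Our queries are dense matrices rather than lists of signed indices. As in \cite{OLRK18}, the upload
is not counted in the rate.

\section{Achievable Scheme}
\label{sec:scheme}

If $k=n$, downloading $\mat{X}^{(m)}\vect{g}_j$ for all $m\in[1:r]$ and $j\in[1:n]$ gives the required rate $1/r$. We
therefore assume $k<n$, i.e., $\kappa<\nu$. Write the requested function as
\[
  \mat{X}^{(v)}=a_1\mat{X}^{(1)}+\cdots+a_r\mat{X}^{(r)},\qquad a_m\in\F.
\]

\subsection{Query Generation}

\textbf{\textit{1) Preliminaries:}} Consider the vector space with one basis vector $\vect{e}_{\set{S}}$ for each
$\set{S}\subseteq[1:r]$. Let $\Lambda^t$ be the span of those with $|\set{S}|=t$. It has dimension $\binom{r}{t}$, and
$\Lambda^{-1}=\Lambda^{r+1}=\{\vect{0}\}$. For $m\in[1:r]$, define the matrix $\mat{E}_m$ by
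\[
  \mat{E}_m\vect{e}_{\set{S}}=
  \begin{cases}
    (-1)^{|\{i\in\set{S}\colon i<m\}|}\,\vect{e}_{\set{S}\cup\{m\}} & \text{if } m\notin\set{S},\\
    \vect{0} & \text{if } m\in\set{S}.
  \end{cases}
\]
Thus $\mat{E}_m$ inserts $m$. Its transpose deletes $m$ with the same sign, and gives $\vect{0}$ if $m$ is absent. Put
\[
  \mat{J}=a_1\mat{E}_1^{\T}+\cdots+a_r\mat{E}_r^{\T}.
\]
Then $\mat{E}_m$ maps $\Lambda^t$ into $\Lambda^{t+1}$, and $\mat{J}$ maps $\Lambda^t$ into $\Lambda^{t-1}$.

\begin{lemma}
  \label{lem:identity}
  $\mat{J}\mat{E}_m+\mat{E}_m\mat{J}=a_m\mat{I}$ for all $m\in[1:r]$, where $\mat{I}$ is the identity matrix.
\end{lemma}
\begin{IEEEproof}
  Apply $\mat{E}_l^{\T}\mat{E}_m$ and $\mat{E}_m\mat{E}_l^{\T}$ to $\vect{e}_{\set{S}}$. If $l=m$, one result is
  $\vect{e}_{\set{S}}$ and the other is $\vect{0}$. If $l\neq m$, both are $\vect{0}$ unless $l\in\set{S}$ and
  $m\notin\set{S}$, in which case both replace $l$ by $m$. The smaller of $l,m$ contributes the same sign in both
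  orders. The larger contributes opposite signs, since the smaller is present at that moment in exactly one of the two
  orders. Hence $\mat{E}_l^{\T}\mat{E}_m+\mat{E}_m\mat{E}_l^{\T}$ is $\mat{I}$ for $l=m$ and zero otherwise. Multiply by
  $a_l$ and sum over $l$.
\end{IEEEproof}

\textbf{\textit{2) Blocks:}} For $t\in[0:r]$, let $N_t=\kappa^{r-t}(\nu-\kappa)^t$, so that
\begin{equation}
  \label{eq:balance}
  (\nu-\kappa)N_t=\kappa N_{t+1},\qquad t\in[0:r-1].
\end{equation}
We divide the $\beta$ row indices into \emph{blocks}. A block $b$ has a degree $t(b)$ and an information set
$\set{I}(b)$, and consists of $\binom{r}{t(b)}$ rows. For every $t\in[0:r]$ and $u\in[1:\nu]$, we take $N_t$ blocks with
degree $t$ and information set $\set{I}_u$. In total,
\[
  \beta=\nu\sum_{t=0}^{r}\binom{r}{t}N_t=\nu^{r+1}.
\]
For $\vect{y}\in\F^\beta$, the part of $\vect{y}$ in block $b$ is written $\vect{y}[b]$ and regarded as an element of
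$\Lambda^{t(b)}$. This division is public and does not depend on $v$.

Fix a database $j$. The left side of \eqref{eq:balance} counts the blocks of degree $t$ whose information set omits $j$.
The right side counts the blocks of degree $t+1$ whose information set contains $j$. We can therefore fix a bijection
\begin{align*}
  \sigma_j\colon{}&\{b\colon t(b)<r,\ j\notin\set{I}(b)\}\\
  &\quad\longrightarrow\{c\colon t(c)>0,\ j\in\set{I}(c)\}
\end{align*}
that raises the degree by one.

\textbf{\textit{3) Queries and Answers:}} Define the $\beta\times\beta$ matrix $\mat{P}_j$ by
\begin{equation}
  \label{eq:P}
  (\mat{P}_j\vect{y})[b]=
  \begin{cases}
    \vect{y}[b]+\mat{J}\,\vect{y}[\sigma_j(b)] & \text{if $\sigma_j(b)$ is defined},\\
    \vect{y}[b] & \text{otherwise}.
  \end{cases}
\end{equation}
The user privately draws one matrix $\mat{M}$, uniformly among the invertible $\beta\times\beta$ matrices, and sends
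\[
  Q_j=\mat{P}_j\mat{M}
\]
to database $j$. For every block $b$, the database returns
\begin{equation}
  \label{eq:answer}
  A_{j,b}=\sum_{m=1}^{r}\mat{E}_m\bigl((Q_j\mat{X}^{(m)}\vect{g}_j)[b]\bigr)\in\Lambda^{t(b)+1}.
\end{equation}
This takes $\binom{r}{t(b)+1}$ symbols, and in particular none if $t(b)=r$.

\subsection{Privacy and Recovery}

\textbf{\textit{1) Privacy:}} When the blocks are ordered by degree, $\mat{P}_j$ is triangular with ones on the diagonal,
so it is invertible. For every $v$, the query $Q_j$ is thus a uniform invertible matrix independent of the messages. Since
the rule \eqref{eq:answer} does not otherwise involve $v$, the joint distribution of the query, the answer, and the
messages is the same for all $v$.

\textbf{\textit{2) Recovery:}} Let $\vect{y}_{m,j}=\mat{M}\mat{X}^{(m)}\vect{g}_j$, and define the interference and the
desired symbols by
\begin{align*}
  \vect{s}_{j,b}&=\sum_{m=1}^{r}\mat{E}_m\,\vect{y}_{m,j}[b],\\
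  \vect{x}_j&=\sum_{m=1}^{r}a_m\vect{y}_{m,j}=\mat{M}\mat{X}^{(v)}\vect{g}_j.
\end{align*}
For $j\in\set{I}(b)$, \eqref{eq:P} and \eqref{eq:answer} give $A_{j,b}=\vect{s}_{j,b}$. Now
$\vect{s}_{j,b}=\mat{B}_b\vect{g}_j$ for a matrix $\mat{B}_b$ that does not depend on $j$, and $\set{I}(b)$ is an
information set. So the user knows $\vect{s}_{j,b}$ for \emph{all} $j$ and $b$.

Next, take any block $c$ and any $j\in\set{I}(c)$. Applying Lemma~\ref{lem:identity} to $\vect{y}_{m,j}[c]$ and summing
over $m$ yields
\begin{equation}
  \label{eq:decode}
  \vect{x}_j[c]=\mat{J}\,\vect{s}_{j,c}+\sum_{m=1}^{r}\mat{E}_m\mat{J}\,\vect{y}_{m,j}[c].
\end{equation}
If $t(c)=0$, the last sum is zero because $\mat{J}$ vanishes on $\Lambda^0$. Otherwise $c=\sigma_j(b)$ for some $b$, and
by \eqref{eq:P} and \eqref{eq:answer} the last sum is $A_{j,b}-\vect{s}_{j,b}$. In both cases the user knows the right
side of \eqref{eq:decode}. The vectors $\vect{x}_j[c]$, $j\in\set{I}(c)$, determine the rows of $\mat{M}\mat{X}^{(v)}$ in
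block $c$. The user does this for every block and multiplies by $\mat{M}^{-1}$ to obtain $\mat{X}^{(v)}$.

\subsection{Example}

As an illustration, take $r=2$ and the $[4,2]$ code used in \cite{OLRK18},
\[
  \mat{G}=\begin{pmatrix}1&0&1&1\\0&1&1&1\end{pmatrix},\quad \set{I}_1=\{1,3\},\quad \set{I}_2=\{2,4\}.
\]
Here $\kappa=1$, $\nu=2$, and $\beta=8$, with one block for each pair $(t,u)$. The blocks $(0,1)$, $(1,2)$, $(2,1)$
interact only with one another. Let their rows be $\{1\}$, $\{2,3\}$, $\{4\}$. Suppressing $j$, write $y_i$, $z_i$, and
$x_i=a_1y_i+a_2z_i$ for the $i$-th entries of $\vect{y}_{1,j}$, $\vect{y}_{2,j}$, and $\vect{x}_j$.
Table~\ref{tab:example} lists the answers.

\begin{table}[htbp]
  \centering
  \caption{Answers for the first four rows. Block $(2,1)$ has no answer.}
  \label{tab:example}
  \begin{tabular}{ccc}
    \toprule
    Block & $j\in\{1,3\}$ & $j\in\{2,4\}$\\
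    \midrule
    $(0,1)$ & $y_1$ & $y_1+a_1y_2+a_2y_3$\\
            & $z_1$ & $z_1+a_1z_2+a_2z_3$\\
    $(1,2)$ & $y_3-z_2+x_4$ & $y_3-z_2$\\
    \bottomrule
  \end{tabular}
\end{table}

Each of $y_1$, $z_1$, and $y_3-z_2$ is received on an information set and is hence known for all four databases. This
gives $x_1$ and $x_4$ on $\set{I}_1$. On $\set{I}_2$, it gives
\begin{align*}
  x_2&=(a_1y_2+a_2y_3)-a_2(y_3-z_2),\\
  x_3&=(a_1z_2+a_2z_3)+a_1(y_3-z_2).
\end{align*}
The other four rows are handled in the same way, with $\set{I}_1$ and $\set{I}_2$ exchanged. The rate is $16/24=2/3$ for
every $(a_1,a_2)$.

\subsection{Achievable Rate}

There are $\nu N_t$ blocks of degree $t$, and each database sends $\binom{r}{t+1}$ symbols for each of them. By
\eqref{eq:balance} and the binomial theorem,
\begin{align*}
  D&=n\nu\sum_{t=0}^{r-1}\binom{r}{t+1}N_t
   =\frac{n\nu\kappa}{\nu-\kappa}\sum_{t=1}^{r}\binom{r}{t}N_t\\
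   &=n\nu\kappa\,\frac{\nu^r-\kappa^r}{\nu-\kappa}
   =n\kappa\nu^{r}\sum_{t=0}^{r-1}\Bigl(\frac{\kappa}{\nu}\Bigr)^{t}.
\end{align*}
Since $\kappa/\nu=k/n$, we have $n\kappa\nu^r=k\nu^{r+1}=L$. Thus $L/D$ equals the right side of \eqref{eq:capacity}.

\section{Converse Proof}
\label{sec:converse}

Consider any PLC protocol, with any $\beta$. For $t\in[0:r]$, let $Z_t=(\mat{X}^{(1)},\ldots,\mat{X}^{(t)})$, with $Z_0$
empty, and put
\[
  h_t=\sum_{j=1}^{n}\HH\bigl(A^{(v)}_j\bigm|Q^{(v)}_j,Z_t\bigr).
\]
By privacy, $h_t$ does not depend on $v$. Moreover, $D\geq h_0$.

\begin{lemma}
  \label{lem:sandwich}
  For all $v\in[1:\mu]$ and $t\in[0:r]$,
  \[
    \frac{k}{n}\,h_t\leq\HH\bigl(A^{(v)}\bigm|Q^{(v)},Z_t\bigr)\leq h_t.
  \]
\end{lemma}
\begin{IEEEproof}
  We drop the superscript $v$ on queries and answers. Conditioning on a value of $Q$ leaves the distribution of the
  messages unchanged, and makes $A_j$ a fixed function of $C_j$ that is specified by $Q_j$ alone. Hence
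  $\HH(A_j\mid Q,Z_t)=\HH(A_j\mid Q_j,Z_t)$, and the upper bound is subadditivity of entropy.

  Let $\set{I}$ be an information set. The variables $C_j$, $j\in\set{I}$, are independent, since together they are an
  invertible linear image of the uniform messages. Fixing $Z_t$ is equivalent to fixing, for each $j\in\set{I}$, the
  tuple $(\mat{X}^{(1)}\vect{g}_j,\ldots,\mat{X}^{(t)}\vect{g}_j)$, which is a function of $C_j$. Independent variables
  remain independent when a separate condition is imposed on each. So the answers $A_j$, $j\in\set{I}$, are independent
  given $(Q,Z_t)$, and
  \[
    \HH(A\mid Q,Z_t)\geq\sum_{j\in\set{I}}\HH(A_j\mid Q_j,Z_t).
  \]
  Averaging over $\set{I}=\set{I}_1,\ldots,\set{I}_\nu$ gives each $j$ the weight $\kappa/\nu=k/n$, which proves the
  lower bound.
\end{IEEEproof}

For $t\in[1:r]$, apply the lemma to the request $v=t$:
\begin{align*}
  h_{t-1}&\geq\HH\bigl(A^{(t)}\bigm|Q^{(t)},Z_{t-1}\bigr)\\
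  &\overset{(a)}{=}\HH\bigl(\mat{X}^{(t)},A^{(t)}\bigm|Q^{(t)},Z_{t-1}\bigr)\\
  &\overset{(b)}{=}L+\HH\bigl(A^{(t)}\bigm|Q^{(t)},Z_t\bigr)\ \geq\ L+\frac{k}{n}\,h_t.
\end{align*}
Here (a) is the recovery condition, and (b) is the chain rule together with the fact that $\mat{X}^{(t)}$ is uniform and
independent of $(Q^{(t)},Z_{t-1})$. Starting from $h_r\geq0$, we obtain
\[
  D\geq h_0\geq L\sum_{t=0}^{r-1}\Bigl(\frac{k}{n}\Bigr)^{t}.
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

We have rederived the PLC capacity of MDS-PIR capacity-achieving codes with noncolluding databases, using only linear
algebra and basic properties of entropy. The proof also explains why linear combinations cost no more to retrieve than
single messages. The decoding identity is linear in the requested coefficients, and the matrices $\mat{P}_j$ are
invertible whatever those coefficients are. One answering rule therefore serves the entire span of the $r$ basis
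functions.

\begin{thebibliography}{99}

\bibitem{CKGS98}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6,
pp. 965--981, 1998.

\bibitem{SJ17}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63,
no.~7, pp. 4075--4088, 2017.

\bibitem{BU18}
K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf.
  Theory}, vol.~64, no.~3, pp. 1945--1956, 2018.

\bibitem{KLRG19}
S.~Kumar, H.-Y. Lin, E.~Rosnes, and A.~Graell~i Amat, ``Achieving maximum distance separable private information
retrieval capacity with linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019, arXiv:1712.03898.

\bibitem{SJ19}
H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019,
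arXiv:1710.11098.

\bibitem{MM17}
M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' 2017, arXiv:1711.04677.

\bibitem{OK18}
S.~A. Obead and J.~Kliewer, ``Achievable rate of private function retrieval from MDS coded databases,'' in \emph{Proc.
  IEEE Int. Symp. Inf. Theory}, 2018, pp. 2117--2121.

\bibitem{OLRK18}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Capacity of private linear computation for coded databases,'' in
\emph{Proc. 56th Allerton Conf. Commun., Control, Comput.}, 2018, arXiv:1810.04230.

\bibitem{OLRK20}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,''
2020, arXiv:2003.10007.

\bibitem{GWJSJC23}
A.~Gholami, K.~Wan, T.~Jahani-Nezhad, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental limits of multi-message private
computation,'' 2023, arXiv:2305.05332.

\bibitem{TGE18}
R.~Tajeddine, O.~W. Gnilke, and S.~El~Rouayheb, ``Private information retrieval from MDS coded data in distributed
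storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\bibitem{SJ18}
H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE
  Trans. Inf. Theory}, vol.~64, no.~4, pp. 2361--2370, 2018.

\bibitem{JW28}
P.~Jordan and E.~Wigner, ``\"Uber das Paulische \"Aquivalenzverbot,'' \emph{Z. Phys.}, vol.~47, pp. 631--651, 1928.

\bibitem{DLW20}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' 2020, arXiv:2006.08911.

\bibitem{LKRG18}
H.-Y. Lin, S.~Kumar, E.~Rosnes, and A.~Graell~i Amat, ``On the fundamental limit of private information retrieval for
coded distributed storage,'' 2018, arXiv:1808.09018.

\end{thebibliography}

\end{document}
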